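\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MLab}{\texttt{M-lab}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\softmax}{softmax}

\title{Rank Collapse in Multi-label Learning:\\ A Sharp Sample Threshold for Neural Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

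\begin{document}
\maketitle

\begin{abstract}
We study the last layer learned by multi-label (\MLab) classification with the pick-all-labels loss under the unconstrained feature model. When all label sets of a given size occur exactly equally often, every global minimizer is known to exhibit neural collapse: (i) the $K$ classifier vectors form a simplex equiangular tight frame (ETF) of rank $K-1$, and (ii) each feature is a scaled average of the classifier vectors of its tags. We determine what happens when the $N$ training label sets are instead \emph{sampled} from the same balanced distribution. Property (ii) survives asymptotically as soon as $N\ge K^{1+\eps}$, whereas property (i) needs almost cubically many samples. There is a sharp threshold $N_c\asymp K^3/\log^2K$, with an explicit constant, below which every global minimizer loses a positive fraction of its rank. Around the threshold, the Gram matrix of the classifier is a soft-thresholded copy of the noise in the label co-occurrence counts, and its spectrum is a truncated semicircle. In a polynomial range below the threshold, its rank is about $1.41\,K(N/N_c)^{3/10}$. Throughout $K^{1+\eps}\le N\le K^{3-\eps}$, the rank is polynomially smaller than $K$, however large the feature dimension. Sampling noise alone therefore drives the tags into superposition, without any bottleneck.
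\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The last layer of a well-trained deep classifier often approaches a rigid configuration known as \emph{neural collapse} (NC) \cite{papyan}. The features of each class concentrate at one point, and these points, together with the classifier, form a simplex ETF. For balanced multi-class data, this is explained by the unconstrained feature model (UFM), in which NC is the only global optimum \cite{mixon,fang,zhu}.

Li, Li, Wang and Qu \cite{li} extended the picture to \MLab{} learning with the pick-all-labels (PAL) loss. They proved that the optimal classifier is again a simplex ETF and that the feature of a label set is a scaled \emph{tag-wise average}. Their theorem requires all $\binom Km$ label sets of size $m$ to have exactly the same count. Their experiments with few labels suggest that these counts hardly matter once the single-label samples are balanced, and they leave imbalanced data and very large $K$ as open directions. We ask whether the geometry withstands the most basic form of imbalance when $K$ is large: the label distribution is perfectly balanced, but the training set is a random sample from it.

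\paragraph{Our contributions.} We answer this question for all global minimizers. The two parts of \MLab{} NC turn out to have very different sample requirements.
\begin{itemize}
\item \textbf{The tag-wise average is robust.} With $N\ge K^{1+\eps}$ samples, the features are tag-wise averages up to a vanishing relative error, even if most label sets never occur (Theorem~\ref{thm:avg}).
\item \textbf{A sharp threshold and a spectral law.} The classifier converges to a simplex ETF if and only if $N\gg N_c\asymp K^3/\log^2K$. Its normalized rank has a phase transition exactly at $N_c$. We identify the geometry that replaces the ETF (Theorem~\ref{thm:law}).
\item \textbf{Rank collapse.} For $K^{1+\eps}\le N\le K^{3-\eps}$, every optimal classifier has rank at most $K^{1-c\eps}$ (Theorem~\ref{thm:collapse}). This is a bound on the exact rank. As a result, our description also applies to the exact minimizers of problems with feature dimension $d\ll K$ (Corollary~\ref{cor:extreme}).
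\end{itemize}

\paragraph{Related works on multi-label learning.} The PAL loss is a standard reduction from multi-label to multi-class learning \cite{menon}. After \cite{li}, two works are closest to ours. Zhao et al.\ \cite{zhao} treat arbitrary support patterns in the limit of vanishing regularization. They describe the limit by a nuclear-norm program and solve that program under perfect symmetry. Ma et al.\ \cite{ma} study imbalanced and correlated labels through the smallest eigenvalue of the centered second-moment matrix of the labels. Neither work determines the spectrum or rank of the classifier for sampled data. In our setting the centered second-moment matrix has condition number $1+o(1)$, and the rank collapses nonetheless. A separate line of work asks how few dimensions suffice to represent sparse label sets \cite{garg,bangachev}. We ask how many dimensions the training objective chooses to use.

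\paragraph{Related works on neural collapse.} Known ways to lose the ETF include class imbalance \cite{fang,seli}, a narrow last layer \cite{jiang}, and the low-rank bias of depth \cite{sukenik}. Superposition is likewise usually studied behind a bottleneck \cite{elhage}, including for correlated features with weight decay \cite{prieto}. The mechanism found here needs none of these. Our proofs use the hidden convexity of the UFM, as in \cite{zhu}, and the matrix concentration theorem of Brailovskaya and van Handel \cite{bvh}. The idea of rounding the top eigenspace of a random matrix to a correlation matrix is taken from Montanari and Sen \cite{ms}. Two phenomena elsewhere resemble ours. Physicists predict that vector spin glasses condense into a sublinear number of dimensions \cite{hastings,am}, and soft-thresholded spectra appear for quadratic networks trained on Gaussian inputs \cite{erba}.

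\paragraph{Basic notations.} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms. Let $V=\one^\perp\subset\R^K$, and let $P=I-\frac1K\one\one^\top$ be the projection onto $V$. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. The semicircle law on $[-2,2]$ is $\mu(dx)=\frac1{2\pi}\sqrt{4-x^2}\,dx$. Logarithms are natural.

\paragraph{Paper organization.} Section~\ref{sec:problem} sets up the model. Section~\ref{sec:results} states the theorems, their implications and the proof ideas. Section~\ref{sec:conclusion} discusses what remains open. Complete proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Notations for multi-label dataset.} Sample $i\in[N]$ has a label set $S_i\subset[K]$, with multi-hot vector $y_i\in\{0,1\}^K$ and \emph{multiplicity} $m_i=|S_i|$. Let $\pi_m$ be the fraction of samples with multiplicity $m$, and put
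\[
\bar m=\sum_m\pi_mm,\qquad \overline{m^2}=\sum_m\pi_mm^2,\qquad D=\frac{\bar mN}{K}.
\]
Thus $D$ is the average number of samples per tag.

\paragraph{The PAL loss under the UFM.} We use the objective of \cite{li} without modification. For logits $z\in\R^K$, let $\mathcal L_{\rm PAL}(z,S)=-\sum_{k\in S}\log\softmax(z)_k$.

\begin{definition}[Training loss]
For $W\in\R^{K\times d}$ with rows $w^1,\dots,w^K$, features $H=[h_1\cdots h_N]\in\R^{d\times N}$ and a bias $b\in\R^K$, we minimize
\begin{equation}\label{eq:ufm}
f(W,H,b)=\frac1N\sum_{i=1}^N\mathcal L_{\rm PAL}(Wh_i+b,S_i)+\lambda_W\|W\|_F^2+\lambda_H\|H\|_F^2+\lambda_b\|b\|^2 .
\end{equation}
The effective strength of the weight decay is $\rho=2\sqrt{KN\lambda_W\lambda_H/\bar m}$.
\end{definition}

\begin{assumption}[Sampled label sets]\label{ass}
Fix $M\ge2$ and $\eps\in(0,\frac12)$. The multiplicities $m_i\in[M]$ are prescribed, with $\pi_1\le1-\eps$. The sets $S_i$ are independent, and $S_i$ is uniform among the subsets of size $m_i$. The multiplicity-one samples may instead be exactly balanced. Moreover,
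\[
N\ge K^{1+\eps},\qquad \eps\le\rho\le1-\eps,\qquad \lambda_b\ge 1/K,\qquad d\ge K-1 .
\]
\end{assumption}

All limits are taken as $K\to\infty$, uniformly in the other parameters. Constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $M$ and $\eps$. ``With high probability'' means with probability at least $1-1/K$ for all large $K$.

\paragraph{The balanced reference solution.} Let $\beta>0$ and $a_m\in(0,1/\rho)$ solve
\begin{equation}\label{eq:ref}
\beta a_m=\log\Big(1+\frac{K(1-\rho a_m)}{m\rho a_m}\Big)\quad(m\in[M]),\qquad
\sum_m\pi_ma_m^2\,m(K-m)=\bar m(K-1).
\end{equation}
The first equation defines $a_m$ as a continuous decreasing function of $\beta$. For $\beta=\log K+s$ with $s$ bounded, it gives $a_m=1+(\log\frac{1-\rho}{m\rho}-s+o(1))/\log K$. Hence, for large $K$, the system has a unique solution, and
\[
\beta=\log K+O(1),\qquad a_m=1+O(1/\log K).
\]
We describe a classifier by its \emph{normalized Gram matrix}
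\begin{equation}\label{eq:G}
G=\frac{\rho}{2N\lambda_H\beta}\,WW^\top .
\end{equation}
For exactly balanced data, the minimizer found in \cite{li} is $G=P$ and $h_i=C_{m_i}\sum_{k\in S_i}w^k$, where $C_m=\rho a_m/(2N\lambda_H)$. It leaves probability $\rho+o(1)$ on the wrong tags, so $0<\rho<1$ is the natural range of the weight decay.

\paragraph{The co-occurrence noise.} Define the weighted co-occurrence matrix $A$ by $A_{kk}=0$ and $A_{kl}=D^{-1}\sum_{i:\,k,l\in S_i}a_{m_i}^2$ for $k\ne l$. Set
\begin{equation}\label{eq:X}
X=\sigma^{-1}P(A-\E A)P,
\end{equation}
where $\sigma>0$ is chosen so that $\E\tr X^2=K-1$. For a function $F$, the matrix $F(X)$ is formed on $V$ and extended by zero on $\one$.

\section{Main Results}\label{sec:results}

Below, $(W^\star,H^\star,b^\star)$ is a global minimizer of \eqref{eq:ufm} and $G^\star$ is its normalized Gram matrix. Each statement holds simultaneously for all global minimizers.

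\subsection{Robustness of the Tag-wise Average}

\begin{theorem}[\textbf{Tag-wise Average under Sampling}]\label{thm:avg}
Under Assumption~\ref{ass}, let $\gamma=\sqrt{(\log K)/D}+1/K$. With high probability, samples with the same label set have the same feature, and
\begin{gather}
\sum_{i=1}^N\Big\|h_i^\star-C_{m_i}\sum_{k\in S_i}w^{\star k}\Big\|^2\lesssim\gamma\,\|H^\star\|_F^2,\label{eq:avg}\\
\frac1K\sum_k|G^\star_{kk}-1|+\frac1{K^2}\sum_{k\ne l}|G^\star_{kl}|\lesssim\sqrt\gamma .\label{eq:entries}
\end{gather}
Moreover, for all but an $O(\gamma\log K)$ fraction of the samples, the $m_i$ largest logits are those of $S_i$.
\end{theorem}

By \eqref{eq:entries}, most classifier vectors have nearly the same length and most pairs are nearly orthogonal. Entry by entry, $G^\star$ resembles the Gram matrix of an ETF. The next two theorems show that its spectrum can be entirely different.

\subsection{Spectral Law \& Rank Collapse}

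\subsubsection{A Sharp Threshold for the Simplex ETF}

Define
\begin{equation}\label{eq:Nc}
N_c=\frac{\overline{m^2}-\bar m}{\big(\overline{m^2}\big)^2}\cdot\frac{K^3}{\log^2K},\qquad \kappa=\frac12\sqrt{\frac{N_c}{N}} .
\end{equation}
Let $F_\kappa(x)=\kappa(x-\theta_\kappa)_+$, where $\theta_\kappa<2$ is the unique number with $\int F_\kappa\,d\mu=1$.

\begin{theorem}[\textbf{Spectral Law of the Classifier}]\label{thm:law}
There is an absolute constant $c_0>0$ such that the following holds under Assumption~\ref{ass}. If $N\ge K^{3-c_0}$, then with high probability
\[
\|G^\star-F_\kappa(X)\|_F=o\big(\|F_\kappa(X)\|_F\big),\qquad
\rank W^\star=(1+o(1))\,K\,\mu\big([\theta_\kappa,\infty)\big).
\]
In particular:
\begin{itemize}
\item If $N\ge N_c$, then $\rank W^\star=(1-o(1))K$. The eigenvalues of $G^\star$ asymptotically follow a semicircle law with center $1$ and radius $\sqrt{N_c/N}$.
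\item If $N/N_c$ tends to a limit in $(0,1)$, then $(\rank W^\star)/K$ tends to a limit in $(0,1)$.
\item If $N/N_c\to0$, then
\[
\rank W^\star=(1+o(1))\,\frac2{3\pi}\Big(\frac{15\pi}2\Big)^{3/5}K\Big(\frac N{N_c}\Big)^{3/10}.
\]
\end{itemize}
\end{theorem}

The threshold does not depend on the weight decay. For a single multiplicity $m$, it equals $(m-1)K^3/(m^3\log^2K)$.

\subsubsection{Rank Collapse Below the Threshold}

\begin{theorem}[\textbf{Rank Collapse}]\label{thm:collapse}
There is an absolute constant $c>0$ such that the following holds under Assumption~\ref{ass}. If $N\le K^{3-\eps}$, then with high probability
\[
\rank W^\star\le K^{1-c\eps}\qquad\text{and}\qquad \ip{X}{G^\star}\ge\big(\|X\|-K^{-c\eps}\big)\tr G^\star .
\]
\end{theorem}

The second inequality says that the classifier concentrates on the top eigenvectors of the noise.

\begin{corollary}[\textbf{Feature Dimension $d\ll K$}]\label{cor:extreme}
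Suppose that Assumption~\ref{ass} holds with $d\ge K-1$ replaced by $d\ge K^{1-c\eps}$, and that $N\le K^{3-\eps}$. With high probability, the optimal value of \eqref{eq:ufm} and the set of optimal triples $(WW^\top,WH,b)$ are the same as for $d=K-1$. Hence Theorems~\ref{thm:avg}--\ref{thm:collapse} remain valid in their respective ranges of $N$.
\end{corollary}

\paragraph{The ETF appears if and only if $N\gg N_c$.} The usual measure of distance to a simplex ETF is $\NC_2=\big\|G/\|G\|_F-P/\sqrt{K-1}\big\|_F$. In the range of Theorem~\ref{thm:law}, we get
\[
\NC_2^2=2-2\Big(\int F_\kappa^2\,d\mu\Big)^{-1/2}+o(1),
\]
where the integral equals $1+N_c/(4N)$ for $N\ge N_c$. Below that range, Theorem~\ref{thm:collapse} gives rank $o(K)$, which forces $\NC_2$ to approach its largest possible value $\sqrt2$. So $\NC_2\to0$ exactly when $N/N_c\to\infty$. For $m=2$, listing every pair once gives an exact ETF by \cite{li}. Sampling every pair $K^{0.9}$ times on average gives rank $o(K)$.

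\paragraph{Superposition without a bottleneck.} Together, Theorems~\ref{thm:avg} and~\ref{thm:collapse} describe $K$ tag vectors, nearly orthogonal in most pairs, that lie in a subspace of dimension $o(K)$ and are added to form features. The other dimensions are available and remain exactly unused. Weight decay alone does not cause this, since the same penalties give rank $K-1$ on exactly balanced data.

\paragraph{Why experiments with few labels see an ETF.} For the synthetic datasets of \cite{li} with $K=10$ and $N=40000$, formula \eqref{eq:Nc} gives $N_c\approx30$. For $K=10^4$ and three tags per sample, it gives $N_c\approx9\times10^8$. These numbers are only indicative, because our theorems are asymptotic. The theorems do show that, for large $K$, balancing the multiplicity-one samples is not enough to produce the ETF.

\subsubsection{Proof Ideas and Comparison with the Balanced Case}

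Eliminating $H$ turns \eqref{eq:ufm} into a convex problem in $(G,b)$. Its optimality conditions are $Q\preceq P$ and $(P-Q)G=0$, where $Q$ is the normalized second-moment matrix of the softmax residuals. For exactly balanced data, symmetry gives $Q=P$ at $G=P$. For sampled data, informally,
\[
Q\approx P+\sigma X-\tau(G-P)+\text{a diagonal matrix},\qquad \sigma\asymp\sqrt{K/N},\quad \tau\asymp(\log K)/K .
\]
The term $\sigma X$ rewards aligning tags that happen to co-occur. The term $\tau(G-P)$ is the price of interference among the wrong tags. This price is small because each wrong tag has probability of order $1/K$. The diagonal of $G$ is much stiffer and stays close to $1$. The optimality conditions then suggest $G\approx(\sigma/\tau)(X-\theta)_+$, which loses rank once $\sigma/\tau>1/2$.

Two difficulties arise in making this rigorous. First, the expansion is not known in advance to hold at the minimizer. We establish it only at an explicit test point and transfer it through a duality gap. Second, no approximation of $G^\star$ can bound its rank from above. We therefore approximate the dual matrix $P-Q^\star$ in nuclear norm, up to an unknown diagonal. We then identify that diagonal using positive semidefiniteness, and count the kernel.

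\section{Conclusion}\label{sec:conclusion}

Under sampling, the tag-wise average needs nearly linearly many examples, while the simplex ETF needs nearly cubically many. In between, the optimal classifier is a low-rank frame selected by the noise in the co-occurrence counts. Our results concern global minimizers of the UFM, and we have not tested them on trained networks. Three questions remain open.

\paragraph{The exact rank for sparse data.} The constants $c$ and $c_0$ are small, and we have not optimized them. We expect the exponent $3/10$ to persist well below $N=K^{3-c_0}$.

\paragraph{Long-tailed and correlated tags.} We used the uniform distribution because its population optimum is exactly the ETF, so that sampling is the only cause of the collapse. Other distributions would require a Gram matrix with a nonconstant diagonal and a signal component.

\paragraph{Vanishing weight decay.} We keep $\rho$ bounded away from $0$. The threshold may be different in the hard-margin limit, where $\rho\to0$ before $K\to\infty$.

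\appendix
\section*{Organization of Appendices}

Appendix~\ref{app:prelim} contains the convex reformulation and the random matrix estimates. Appendices~\ref{app:avg}, \ref{app:law} and~\ref{app:collapse} prove Theorems~\ref{thm:avg}, \ref{thm:law} and~\ref{thm:collapse}. Each gives the proof of the theorem first and its lemmas afterwards. Appendix~\ref{app:rank} contains the two lemmas used to bound the exact rank.

\section{Preliminaries}\label{app:prelim}

\subsection{Additional notations}

We write $\avg=\frac1N\sum_i$. An $O(\cdot)$ term in a matrix identity is measured in operator norm. For a matrix $Y$, $\diag Y$ is its diagonal part. Besides $\gamma$ from Theorem~\ref{thm:avg}, we use
\[
\alpha=\frac{\beta\bar m}{2K},\quad \lambda=\frac{\lambda_b}\rho\ge\frac1K,\quad
\chi=\frac{\log K}D+\frac1K,\quad \gamma_0=\Big(\frac1{\sqrt K}+\frac1{\sqrt D}\Big)\log K,\quad \zeta=\gamma_0^{1/40}.
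\]
Note that $\gamma^2\lesssim\chi$ and $N/D\asymp K$. We also put
\[
v_i=a_{m_i}Py_i,\qquad \omega_{ij}=y_{ij}+\frac1K,\qquad
\Sigma_m=\frac{a_m^2}D\sum_{i:\,m_i=m}y_iy_i^\top,\qquad \Sigma=\sum_m\Sigma_m .
\]
By \eqref{eq:ref}, $\tr P\Sigma P=K-1$ and $\tr\Sigma=K+O(1)$. Since $\E A$ is an $O(1/K)$ multiple of $\one\one^\top-I$,
\begin{equation}\label{eq:PSP}
P\Sigma P=P(\diag\Sigma)P+\sigma X-s_0P\qquad\text{for a scalar } s_0=O(1/K).
\end{equation}
We drop the index $i$ when discussing a single sample.

\subsection{Convex reformulation}

Call $u\in V$ \emph{admissible} for a set $S$ of size $m$ if $q(u)=(y-\rho u)/m$ is a probability vector. Then $\|u\|_1\lesssim1$. With $\mathrm{Ent}$ denoting Shannon entropy, define
\begin{gather*}
e_S(u)=\frac m\rho\big(\mathrm{Ent}(q(u))-\log m\big),\qquad
\ell_S(z)=\frac{\mathcal L_{\rm PAL}(z,S)-m\log m}\rho,\\
\psi_S(z)=-\nabla\ell_S(z)=\frac{y-m\softmax(z)}\rho .
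\end{gather*}
Expanding the definitions shows that, for every admissible $u$,
\begin{equation}\label{eq:gibbs}
\ell_S(z)=e_S(u)-\ip uz+\frac m\rho\KL\big(q(u)\,\|\softmax(z)\big).
\end{equation}
For $G\succeq0$, let
\begin{gather*}
\varphi_S(G,b)=\max_{u\text{ admissible}}\Big\{e_S(u)-\ip ub-\frac\beta2u^\top Gu\Big\},\\
\Phi(G,b)=\alpha\tr G+\avg\varphi_{S_i}(G,b)+\lambda\|b\|^2 .
\end{gather*}
The function $\Phi$ is convex. The maximizer in $\varphi_S$ is unique, and it is characterized by
\begin{equation}\label{eq:fixed}
u=\psi_S(\beta Gu+b).
\end{equation}
We call it the \emph{residual} at $(G,b)$. For an admissible family $U=(u_i)$, put
\[
Q(U)=\frac1D\sum_iu_iu_i^\top,\qquad \bar u=\avg u_i .
\]
We call $U$ \emph{regular} if $q(u_i)_j\asymp\omega_{ij}$ for all $i,j$. This implies $|u_{ij}|\lesssim\omega_{ij}$.

The first equation of \eqref{eq:ref} says that $v_i=\psi_{S_i}(\beta v_i)$. So $(v_i)$ is the family of residuals at $(P,0)$. It is regular and satisfies $Q((v_i))=P\Sigma P$. Since $\tr P\Sigma P=\tr P$, we have
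\[
\Phi_0:=\Phi(P,0)=\avg e_{S_i}(v_i).
\]

\begin{lemma}\label{lem:convex}
Let $(W^\star,H^\star,b^\star)$ minimize \eqref{eq:ufm}. Then $(G^\star,b^\star)$ minimizes $\Phi$. Let $\Phi^\star$ be the minimum value, let $u_i^\star$ be the residuals at $(G^\star,b^\star)$, and put $Q^\star=Q(U^\star)$. Then
\begin{equation}\label{eq:kkt}
h_i^\star=\frac{\rho\,W^{\star\top}u_i^\star}{2N\lambda_H},\quad Q^\star\preceq P,\quad Q^\star G^\star=G^\star=PG^\star,\quad \bar u^\star=2\lambda b^\star,\quad \tr G^\star\lesssim K .
\end{equation}
For every admissible $U$,
\begin{equation}\label{eq:gap}
\Phi^\star=\avg e_{S_i}(u_i)+\alpha\ip{P-Q(U)}{G^\star}-\ip{\bar u}{b^\star}+\lambda\|b^\star\|^2+\cD(U),
\end{equation}
where
\[
\cD(U)=\avg\Big[\frac{m_i}\rho\KL\big(q(u_i)\,\|\,q(u_i^\star)\big)+\frac\beta2(u_i-u_i^\star)^\top G^\star(u_i-u_i^\star)\Big]\ge0 .
\]
Finally, for every $G\succeq0$,
\begin{equation}\label{eq:slack}
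\alpha\ip{P-Q^\star}G\le\Phi(G,0)-\Phi^\star .
\end{equation}
\end{lemma}

\begin{proof}
Fix $W$ and $b$. The objective is strictly convex in $h_i$. Its minimizer satisfies $h_i=\rho W^\top u_i/(2N\lambda_H)$ with $u_i=\psi_{S_i}(Wh_i+b)$. Then $Wh_i=\beta Gu_i$, so $u_i$ is the residual. Substituting into \eqref{eq:gibbs} gives
\[
\min_Hf=\rho\,\Phi(G,b)+\avg m_i\log m_i .
\]
Since $\varphi_S\ge e_S(0)=0$, the function $\Phi$ is coercive. At any of its minimizers, $\alpha\tr G\le\Phi(0,0)\lesssim\beta$, so $\tr G\lesssim K$.

By Danskin's theorem, the gradient of $\Phi$ is $(\alpha(I-Q),\,2\lambda b-\bar u)$, evaluated at the residuals. Thus every minimizer of $\Phi$ satisfies $Q\preceq I$, $QG=G$ and $\bar u=2\lambda b$. As $Q\one=0$, it also satisfies $Q\preceq P$ and $G=PG$. In particular $\rank G\le K-1\le d$, so $G$ is realized by some $W$. This proves the first claim and \eqref{eq:kkt}.

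For \eqref{eq:gap}, apply \eqref{eq:gibbs} at $z=\beta G^\star u_i^\star+b^\star$ to both $u_i$ and $u_i^\star$, subtract, and complete the square. For \eqref{eq:slack}, note that $\Phi(G,0)\ge\avg e_{S_i}(u_i^\star)+\alpha\ip{I-Q^\star}G$, while $\Phi^\star=\avg e_{S_i}(u_i^\star)-\lambda\|b^\star\|^2$.
\end{proof}

\subsection{Random matrix estimates}

We use the matrix Bernstein inequality \cite{tropp} in the following form. Let $Z_i$ be independent centered matrices of dimension at most $K^2$. Suppose that $\|Z_i\|\le r$ and that $\sum\E Z_iZ_i^\top$ and $\sum\E Z_i^\top Z_i$ have norm at most $s^2$. Then $\|\sum Z_i\|\lesssim s\sqrt{\log K}+r\log K$ with probability at least $1-K^{-10}$. Exactly balanced multiplicity-one samples contribute their expectation to each sum to which we apply concentration, so they need no separate treatment.

\begin{lemma}\label{lem:basic}
With probability $1-O(K^{-5})$, the following hold.
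\begin{enumerate}
\item[(i)] $P\Sigma_m=(\pi_ma_m^2m/\bar m)P+O(\gamma)$ and $(\Sigma_m)_{kk}=\pi_ma_m^2m/\bar m+O(\gamma)$. Also $\|\Sigma\|\lesssim1$, $P\Sigma=P+O(\gamma)$ and $\Sigma_{kk}=1+O(\gamma)$.
\item[(ii)] $\big\|\frac1N\sum_{i:\,m_i=m}v_i\big\|\lesssim\gamma/\sqrt K$ for every $m$.
\item[(iii)] The numbers $\Omega_{kl}=\sum_i\omega_{ik}\omega_{il}$ satisfy $\Omega_{kk}\lesssim D$, and $\Omega_{kl}\lesssim D\chi$ for $k\ne l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E\Sigma_m=(\pi_ma_m^2m/\bar m)I+s_m(\one\one^\top-I)$ with $s_m=O(1/K)$. Bernstein's inequality with $r,s^2\lesssim1/D$ gives $\|\Sigma_m-\E\Sigma_m\|\lesssim\gamma$, and (i) follows. The estimate for the diagonal gives (ii). By the Chernoff bound, each pair of tags occurs in $O(\log K+N/K^2)$ samples. Together with (i), this gives (iii).
\end{proof}

Let $n_X(x)$ be the number of eigenvalues of $X$ on $V$ that are at least $x$.

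\begin{lemma}\label{lem:semi}
We have $\tr X=0$ and
\begin{equation}\label{eq:sigma}
\sigma^2=\Big(1+O\Big(\frac1{\log K}\Big)\Big)\frac{\overline{m^2}-\bar m}{\bar mD}\asymp\frac1D .
\end{equation}
With probability $1-O(K^{-5})$, we have $\|X\|\le2+\zeta$, and the following hold for every $L\ge1$ and every $L$-Lipschitz function $F:[-3,3]\to[0,L]$.
\begin{enumerate}
\item[(i)] $\frac1K\tr F(X)=\int F\,d\mu+O(L\zeta)$. Also, $n_X(x)=K\mu([x,\infty))+O(K\sqrt\zeta)$ for all $x$.
\item[(ii)] If $\int F\,d\mu=1$ and $L\zeta=o(1)$, there is a correlation matrix $\Gamma$ with
\[
\|\Gamma-F(X)\|\lesssim L^2\zeta,\qquad \max_{k\ne l}|\Gamma_{kl}|\lesssim L\gamma_0^{3/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=\sum_iZ_i$, where
\[
Z_i=\frac{a_{m_i}^2}{\sigma D}P(Y_i+p_iI)P,\qquad Y_i=y_iy_i^\top-\diag(y_iy_i^\top),\qquad p_i=\frac{m_i(m_i-1)}{K(K-1)} .
\]
The $Z_i$ are independent, centered and traceless. Since $\|P(Y_i+p_iI)P\|_F^2=m_i(m_i-1)+O(1/K)$, we obtain \eqref{eq:sigma}. A matrix supported on $V$ that commutes with all permutations is a multiple of $P$. Hence $\E X^2=P$. Each pair of tags lies in $S_i$ with probability $p_i$, so for every fixed complex matrix $B$,
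\begin{equation}\label{eq:Z}
\|Z_i\|_*\lesssim\frac1{\sqrt D},\qquad \|\E Z_i^2\|\lesssim\frac1{DK},\qquad \E|\ip B{Z_i}|^2\lesssim\frac{\|B\|_F^2}{DK^2}.
\end{equation}

\emph{The norm.} The sharp matrix concentration theorem of \cite[\S2.3.2]{bvh} has the following consequence. Let $X$ be a sum of independent centered symmetric $K\times K$ matrices of norm at most $r$. Suppose that $\|\E X^2\|=1$ and that the covariance matrix of the entries of $X$ has norm $v^2$. Then, with probability at least $1-2Ke^{-t}$,
\[
\|X\|\le2+C\big(v^{1/2}(\log K)^{3/4}+vt^{1/2}+r^{1/3}t^{2/3}+rt\big),
\]
where $C$ is universal. By \eqref{eq:Z}, $r\lesssim D^{-1/2}$ and $v\lesssim K^{-1/2}$. Taking $t=10\log K$ gives $\|X\|\le2+\zeta$.

\emph{Concentration of the resolvent.} Let $\eta=\zeta^2$ and $z=x+\mathrm i\eta$ with $|x|\le4$. Let $R$ and $R_i$ be the resolvents on $V$ of $X$ and $X-Z_i$ at $z$. Then
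\begin{equation}\label{eq:res}
R-R_i=-R_iZ_iR_i+R_iZ_iRZ_iR_i,\qquad \|R-R_i\|\lesssim\eta^{-2}D^{-1/2}.
\end{equation}
Taking the expectation over $Z_i$ alone and using \eqref{eq:Z},
\[
\E_{Z_i}|(R-R_i)_{kl}|^2\lesssim\frac{\eta^{-4}}{DK^2}+\frac{\eta^{-6}}{D^2K}.
\]
So the Doob martingale of $R_{kl}$ has increments $O(\eta^{-2}D^{-1/2})$ and total conditional variance $O(\eta^{-6}(K^{-1}+D^{-1}))$. By symmetry, $\E R=gP$ for a scalar $g$ with $\operatorname{Im}g\ge0$. Freedman's inequality \cite{freedman} gives $|R_{kl}-gP_{kl}|\lesssim\eta^{-3}\gamma_0$ with probability at least $1-K^{-20}$. The same bound holds in $L^2$, both for $R$ and for $R_i$.

\emph{The mean.} From $XR=P+zR$ and \eqref{eq:res},
\[
(K-1)(1+zg)=\sum_i\E\tr Z_iR=-\sum_i\E\tr(Z_iR_iZ_iR_i)+O(ND^{-3/2}\eta^{-3}).
\]
Moreover,
\[
\tr(Z_iR_iZ_iR_i)-g^2\tr Z_i^2=\tr\big(Z_i(R_i-gP)Z_i(R_i+gP)\big).
\]
The terms containing $p_i$ contribute $O(D^{-1}K^{-2}\eta^{-2})$ to the right side. The rest is $O(1/D)$ times a bounded number of products of entries indexed by $S_i$, and $S_i$ is independent of $R_i$. So the expectation of the right side is $O(D^{-1}\eta^{-4}\gamma_0)$. Therefore $1+zg+g^2=O(\eta^{-4}\gamma_0)$.

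The Stieltjes transform $s=\int(t-z)^{-1}\mu(dt)$ satisfies $1+zs+s^2=0$. Subtracting, and using $|z+g+s|\ge\eta$, gives $|g-s|\lesssim\eta^{-5}\gamma_0=\gamma_0^{3/4}$. A union bound over a grid of mesh $K^{-2}$ yields
\begin{equation}\label{eq:local}
\max_{k,l}\sup_{|x|\le4}|R_{kl}-sP_{kl}|\lesssim\gamma_0^{3/4}.
\end{equation}

\emph{Functions of $X$.} Extend $F$ to an $L$-Lipschitz function with values in $[0,L]$ and support in $[-4,4]$. Let $\tilde F(t)=\frac1\pi\int F(x)\operatorname{Im}(t-x-\mathrm i\eta)^{-1}dx$. Then $\tilde F\ge0$ and $|\tilde F-F|\lesssim L\eta\log(1/\eta)\lesssim L\zeta$. By \eqref{eq:local},
\[
\tilde F(X)_{kl}=P_{kl}\int\tilde F\,d\mu+O(L\gamma_0^{3/4}).
\]
Taking the trace proves the first part of (i). Ramp functions of slope $\zeta^{-1/2}$ then give the second part. For (ii), the diagonal entries of $\tilde F(X)\succeq0$ are $1+O(L\zeta)$, and we rescale rows and columns to make them equal to $1$.
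\end{proof}

From now on we work on the events of Lemmas~\ref{lem:basic} and~\ref{lem:semi}.

\section{Tag-wise Average}\label{app:avg}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
The residual $u_i^\star$ depends on $i$ only through $S_i$, and hence so does $h_i^\star$. We have $\Phi^\star\le\Phi_0$ and $\alpha|\ip{P-P\Sigma P}{G^\star}|\lesssim\beta\gamma$. Lemma~\ref{lem:dual} below with $B=0$ therefore gives
\begin{equation}\label{eq:crude}
\cD((v_i))+\lambda\|b^\star\|^2\lesssim\beta\gamma .
\end{equation}
Next apply the lemma with $t=\sqrt\gamma$, and with
\[
B_{kk}=t\operatorname{sign}(P-G^\star)_{kk},\qquad B_{kl}=\tfrac tK\operatorname{sign}(P-G^\star)_{kl}\quad(k\neq l).
\]
It gives $\alpha\ip B{P-G^\star}\lesssim\beta\gamma$, which implies \eqref{eq:entries}. In particular, $\tr G^\star=K(1+O(\sqrt\gamma))$.

By \eqref{eq:kkt} and $W^{\star\top}\one=0$, the left side of \eqref{eq:avg} divided by $\|H^\star\|_F^2$ equals
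\[
\frac{\avg(u_i^\star-v_i)^\top G^\star(u_i^\star-v_i)}{\avg u_i^{\star\top}G^\star u_i^\star}.
\]
The numerator is $O(\gamma)$ by \eqref{eq:crude}. The denominator is $(\bar m/K)\tr G^\star\asymp1$. This proves \eqref{eq:avg}.

Finally, $q(v_i)$ has entries of order $1$ on $S_i$ and of order $1/K$ elsewhere. By Pinsker's inequality, the top $m_i$ entries of $q(u_i^\star)$ are those of $S_i$ unless $\KL(q(v_i)\|q(u_i^\star))\gtrsim1$. The last claim now follows from \eqref{eq:crude} and Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $t=o(1)$. Let $B$ be symmetric, with $|B_{kk}|\le t$ and $|B_{kl}|\le t/K$ for $k\ne l$. Then $u_i=a_{m_i}P(I+B)y_i$ defines a regular admissible family $U$. It satisfies $Q(U)=P\Sigma P+2PBP+O(t^2+\gamma^2)$ and
\[
\Phi^\star\ge\Phi_0+\alpha\ip{P-P\Sigma P}{G^\star}+2\alpha\ip B{P-G^\star}+\cD(U)+\frac\lambda2\|b^\star\|^2-O\big(\beta(t^2+\gamma^2)\big).
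\]
\end{lemma}

\begin{proof}
We have $|u_{ij}-v_{ij}|\lesssim t\omega_{ij}$. So $U$ is admissible and regular, and $\KL(q(u_i)\|q(v_i))\lesssim t^2$. The formula for $Q(U)=P(I+B)\Sigma(I+B)P$ follows from $\|B\|\le2t$ and Lemma~\ref{lem:basic}(i). By \eqref{eq:gibbs} at $z=\beta v_i$,
\[
e_{S_i}(u_i)=e_{S_i}(v_i)+\beta\ip{u_i-v_i}{v_i}-O(t^2).
\]
The average of the middle term is $2\alpha\tr(BP\Sigma)=2\alpha\ip BP+O(\beta t\gamma)$. Lemma~\ref{lem:basic} also gives $\|\bar u\|\lesssim(t+\gamma)/\sqrt K$. Since $\lambda\ge1/K$, it follows that $\ip{\bar u}{b^\star}\le\frac\lambda2\|b^\star\|^2+O(t^2+\gamma^2)$. Substitute these estimates into \eqref{eq:gap} and use $\tr G^\star\lesssim K$.
\end{proof}

\section{Spectral Law}\label{app:law}

In this appendix $N\ge K^{3-c_0}$. We write $x\lessapprox y$ if $x\le K^{Cc_0}y$ for large $K$, where $C$ is an absolute constant. The constant $c_0$ is chosen small at the end. Thus
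\[
\beta\lessapprox1,\qquad \alpha,\sigma,\gamma\lessapprox K^{-1},\qquad \chi\lesssim K^{-1},\qquad K^{-1/80}\le\zeta\le K^{-1/100}.
\]
We use the pair of dual norms
\[
\|Y\|_\pm^2=K^{\pm1}\sum_kY_{kk}^2+\sum_{k\ne l}Y_{kl}^2,\qquad\text{for which}\quad |\ip Y{Y'}|\le\|Y\|_-\|Y'\|_+ .
\]

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Step 1: the test point.} Let $\tau$ be the number in Lemma~\ref{lem:grad} below, and put $\kappa'=\sigma/\tau$. By \eqref{eq:sigma} and \eqref{eq:tau}, $\kappa'=(1+O(1/\log K))\kappa\lessapprox1$. Write
\[
\theta=\theta_{\kappa'},\qquad \hat G=F_{\kappa'}(X),\qquad \Lambda_0=(\theta-X)_+ .
\]
Then $\|\Lambda_0\|\le5$, $\Lambda_0\hat G=0$ and $\tau\hat G-\sigma X=\sigma\Lambda_0-\sigma\theta P$. Since $-1/\kappa'\le\theta<2$, we have $\sigma|\theta|\lessapprox1/K$.

Let $\Gamma$ be the correlation matrix that Lemma~\ref{lem:semi}(ii) provides for $F_{\kappa'}$. Put $G_0=P\Gamma P=P+E$. Then $\|G_0-\hat G\|\lessapprox\zeta$. With $g=(\Gamma-I)\one$, we have $\|g\|\lessapprox\sqrt K$ and
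\[
E=(\Gamma-I)-\frac{g\one^\top+\one g^\top}K+\frac{\one^\top g}{K^2}\one\one^\top .
\]
Consequently,
\begin{equation}\label{eq:E}
E\one=0,\qquad \|E\|\lessapprox1,\qquad \max_{k,l}|E_{kl}|\lessapprox K^{-3/8},\qquad \|\diag E\|_F\lessapprox K^{-1/2}.
\end{equation}
Let $U^0$ be the residuals at $(G_0,0)$, and let $Q^0=Q(U^0)$. Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:approxkkt}
P-Q^0=\sigma\Lambda_0+P\Upsilon'P,\qquad \|\Upsilon'\|_-\lessapprox\zeta K^{-1/2},
\end{equation}
where $\Upsilon'=-\Upsilon-(\sigma\theta+\tau)I+\tau(G_0-\hat G)$.

\emph{Step 2: the duality gap.} Define
\begin{equation}\label{eq:cE}
\cE=\big(\Phi(G_0,0)-\Phi^\star\big)+\cD(U^0)+\frac\lambda2\|b^\star\|^2,
\end{equation}
a sum of three nonnegative terms. We have $\Phi(G_0,0)=\avg e_{S_i}(u_i^0)+\alpha\ip{P-Q^0}{G_0}$. So \eqref{eq:gap} and \eqref{eq:approxkkt} give
\begin{align*}
\cE&\le\alpha\ip{P-Q^0}{G_0-G^\star}+\tfrac K2\|\bar u^0\|^2\\
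&\le\alpha\sigma\ip{\Lambda_0}{G_0}+\alpha\|\Upsilon'\|_-\|G^\star-G_0\|_++\tfrac K2\|\bar u^0\|^2 .
\end{align*}
Here $\ip{\Lambda_0}{G_0}=\ip{\Lambda_0}{G_0-\hat G}\lessapprox\zeta K$. By Lemmas~\ref{lem:grad} and~\ref{lem:stab}, we obtain $\cE\lessapprox\zeta/K+\zeta\sqrt{\cE/K}$. Hence
\begin{equation}\label{eq:close}
\cE\lessapprox\zeta/K,\qquad \|G^\star-\hat G\|_F^2\lessapprox\zeta K .
\end{equation}

\emph{Step 3: the rank.} Let $t=\zeta^{1/8}$ and $r=K\mu([\theta,\infty))$. We claim that
\begin{equation}\label{eq:rank}
|\rank G^\star-r|\lessapprox tK .
\end{equation}
If $\kappa'\ge1/4$, then at least $n_X(\theta+4t)$ eigenvalues of $\hat G$ are at least $t$. If $\kappa'<1/4$, then $\hat G=P+\kappa'X\succeq P/4$. In both cases there are at least $r-O(tK)$ such eigenvalues. By the Eckart--Young theorem, their number exceeds $\rank G^\star$ by at most $\|G^\star-\hat G\|_F^2/t^2$. This proves the lower bound in \eqref{eq:rank}.

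The upper bound is trivial if $\kappa'\le1/2$, because then $r=K$. Otherwise $\sigma\ge\tau/2\gtrsim1/K$. Let $\Lambda=(P-Q^\star)/\sigma\succeq0$. By \eqref{eq:kkt}, $\rank G^\star\le\dim\ker\Lambda$. Splitting $\Upsilon'$ into its diagonal and off-diagonal parts shows that
\[
\|P\Upsilon'P-\diag\Upsilon'\|_*\lesssim\sqrt K\|\Upsilon'\|_-\lessapprox\zeta .
\]
By Lemma~\ref{lem:nuc} and \eqref{eq:close}, $Q^\star-Q^0$ is a diagonal matrix plus a matrix of nuclear norm $\lessapprox\sqrt\zeta$. So by \eqref{eq:approxkkt}, $\Lambda-\Lambda_0$ is a diagonal matrix plus a matrix of nuclear norm $\lessapprox K\sqrt\zeta$. Moreover $\|\Gamma\|\lessapprox1$ and $\ip{\Lambda_0}\Gamma=\ip{\Lambda_0}{G_0}\lessapprox\zeta K$. By \eqref{eq:slack},
\[
\ip\Lambda\Gamma=\ip\Lambda{G_0}\le\frac{\cE}{\alpha\sigma}\lessapprox\zeta K .
\]
Thus Lemma~\ref{lem:kernel} applies with some $\delta\lessapprox\sqrt\zeta$. It gives $\dim\ker\Lambda\le1+n_X(\theta-t)+21K\sqrt\delta/t$, which proves \eqref{eq:rank}.

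\emph{Step 4: conclusion.} For $\kappa\le1/2$, we have $\theta_\kappa=-1/\kappa\le-2$ and $F_\kappa(x)=1+\kappa x$ on $[-2,2]$. For $\kappa>1/2$, we have $-2<\theta_\kappa<2$. Near $x=2$, the density of $\mu$ is asymptotic to $\sqrt{2-x}/\pi$. Hence, as $\kappa\to\infty$,
\begin{equation}\label{eq:edge}
2-\theta_\kappa\sim\Big(\frac{15\pi}{4\kappa}\Big)^{2/5},\qquad \mu([\theta_\kappa,\infty))\sim\frac2{3\pi}\Big(\frac{15\pi}{4\kappa}\Big)^{3/5}.
\end{equation}
In particular $K\lessapprox r$. Also $\|\hat G\|_F^2\gtrsim K$, since $\tr\hat G=(1+o(1))K$. For small enough $c_0$, \eqref{eq:close} and \eqref{eq:rank} therefore give the two main assertions with $\kappa'$ in place of $\kappa$.

Since $\kappa'/\kappa\to1$, we have
\[
\frac{\mu([\theta_{\kappa'},\infty))}{\mu([\theta_\kappa,\infty))}\to1,\qquad \frac{\|F_{\kappa'}-F_\kappa\|_{L^2(\mu)}}{\|F_\kappa\|_{L^2(\mu)}}\to0 .
\]
This follows from continuity when $\kappa$ is bounded, and from \eqref{eq:edge} when $\kappa\to\infty$. Lemma~\ref{lem:semi}(i), applied to $(F_{\kappa'}-F_\kappa)^2$ and $F_\kappa^2$, transfers the second limit to $X$. So we may replace $\kappa'$ by $\kappa$. The three special cases follow from the formulas in this step and the Hoffman--Wielandt inequality.
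\end{proof}

\begin{lemma}\label{lem:grad}
There is a deterministic number
\begin{equation}\label{eq:tau}
\tau=\Big(1+O\Big(\frac1{\log K}\Big)\Big)\frac{2\,\overline{m^2}\log K}{\bar mK}
\end{equation}
such that the following holds with probability $1-O(K^{-5})$. For every symmetric $E$ that satisfies \eqref{eq:E} and $P+E\succeq0$, the residuals $U^0$ at $(P+E,0)$ satisfy $|u^0_{ij}-v_{ij}|=o(\omega_{ij})$, so they are regular, and
\[
Q(U^0)=P+\sigma X-\tau E+P\Upsilon P,\qquad \|\Upsilon\|_-\lessapprox K^{-3/4},\qquad \|\bar u^0\|\lessapprox K^{-5/4}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one sample.} Fix a sample. Let $q=q(v)$, $\|x\|_\omega=\max_j|x_j|/\omega_j$ and $\nu=\max_{k,l}|E_{kl}|$. For $\|s\|_\infty\le1$,
\[
\psi_S(\beta v+s)=v-Js+n(s),\qquad J_{kl}=\frac m\rho\big(q_k1_{k=l}-q_kq_l\big),
\]
where $n(s)\in V$ and $\|n(s)\|_\omega\lesssim\|s\|_\infty^2$. Put $\Theta=(I+\beta J)^{-1}\beta J$. For $x\in V$, the vector $v+x$ solves \eqref{eq:fixed} at $(P+E,0)$ if and only if
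\begin{equation}\label{eq:fp}
x=-\Theta E(v+x)+(I-\Theta)\,n\big(\beta(x+Ev+Ex)\big).
\end{equation}
The matrix $J\succeq0$ annihilates $\one$. It acts as a scalar on each of three orthogonal subspaces of $V$: the vectors supported on $S$, the vectors supported off $S$, and the span of $Py$. On the second subspace the scalar is $ma_m/K$. Since $0\preceq\Theta\preceq I$, it follows that
\[
\Theta=t_mP+P\big(c_m\diag(yy^\top)+c_m'yy^\top\big)P,\qquad t_m=\frac{\beta ma_m}{K+\beta ma_m},\qquad |c_m|,|c'_m|\lesssim1 .
\]
Thus $\|\Theta x\|_\omega\lesssim\beta\|x\|_\infty$. Also $\|Ex\|_\infty\lesssim\nu\|x\|_\omega$. As $\beta^4\nu\to0$, the right side of \eqref{eq:fp} maps the ball $\{x\in V:\|x\|_\omega\le C'\beta\nu\}$ into itself, for a large constant $C'$. By Brouwer's theorem and uniqueness of the residual, $u_i^0=v_i+x_i$ with
\[
x_i=-\Theta_iEv_i+r_i,\qquad \|x_i\|_\omega\lessapprox K^{-3/8},\qquad \|r_i\|_\omega\lesssim\beta^5\nu^2\lessapprox K^{-3/4}.
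\]

\emph{Step 2: summing over samples.} With $T=D^{-1}\sum_i\Theta_iEv_iv_i^\top$,
\[
Q(U^0)=P\Sigma P-T-T^\top+\frac1D\sum_i\big(v_ir_i^\top+r_iv_i^\top+x_ix_i^\top\big).
\]
The $(k,l)$ entry of the last sum has size $\lessapprox K^{-3/4}\Omega_{kl}/D$. So that sum has $\|\cdot\|_-$ norm $\lessapprox K^{-3/4}$. By \eqref{eq:PSP}, $P\Sigma P=P+\sigma X+P\Upsilon_1P$ for a diagonal $\Upsilon_1$ with entries $O(\gamma)$. Furthermore,
\begin{gather*}
T=\sum_m\big(t_mE\Sigma_mP+PT_m(E)P\big),\\
T_m(E)_{kl}=\frac{a_m^2}D\sum_{i:\,m_i=m,\ k,l\in S_i}\Big(c_m\sum_{j\in S_i}E_{kj}+c_m'\sum_{j,j'\in S_i}E_{jj'}\Big).
\end{gather*}
By Lemma~\ref{lem:basic}(i), $t_mE\Sigma_mP$ differs from $t_m(\pi_ma_m^2m/\bar m)E$ by $\lessapprox K^{-3/2}$ in Frobenius norm. Step 3 shows that
\begin{equation}\label{eq:Tm}
\|T_m(E)-\tau_mE\|_-\lessapprox1/K\qquad\text{for a deterministic }\tau_m=O(1/K).
\end{equation}
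This gives the expansion of $Q(U^0)$ with $\tau=2\sum_m(t_m\pi_ma_m^2m/\bar m+\tau_m)$, which satisfies \eqref{eq:tau}.

Now consider $\bar u^0=\avg(v_i-\Theta_iEv_i+r_i)$. The averages of $v_i$ and of $t_{m_i}Ev_i$ have norm $\lessapprox K^{-3/2}$ by Lemma~\ref{lem:basic}(ii). The rest of $\avg\Theta_iEv_i$ is $P$ applied to the vector with entries $\sum_m\frac D{Na_m}T_m(E)_{kk}$. By \eqref{eq:Tm} and \eqref{eq:E}, its norm is $\lessapprox K^{-3/2}$. Finally, $\|\avg r_i\|\lessapprox K^{-5/4}$.

\emph{Step 3: proof of \eqref{eq:Tm}.} The matrix $E$ depends on the data, so we control the whole linear map $T_m$. Write the bilinear form $(E',E)\mapsto\ip{E'}{T_m(E)}$ in coordinates that are orthonormal for $\|\cdot\|_+$. It becomes a sum of independent matrices $D^{-1}\iota_i^\top B_i\iota_i$. Here $\|B_i\|\lesssim1$, and $\iota_i$ restricts a matrix to its $S_i\times S_i$ block. We have $\|\iota_i\|\le1$ and $\|\E\iota_i^\top\iota_i\|\lesssim K^{-2}$. Bernstein's inequality with $r\lesssim1/D$ and $s^2\lesssim1/(DK)$ gives, simultaneously for all $E$ satisfying \eqref{eq:E},
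\[
\|T_m(E)-(\E T_m)(E)\|_-\lessapprox K^{-3/2}\|E\|_+\lessapprox1/K .
\]
It remains to evaluate the map $\E T_m$ at a fixed $E$ with zero row and column sums. Condition a uniform $m$-set $S$ to contain two tags $k\ne l$. Any other tag then lies in $S$ with a common probability $O(1/K)$, and any pair of other tags with a common probability $O(1/K^2)$. Therefore $\sum_{j\in S}E_{kj}$ and $\sum_{j,j'\in S}E_{jj'}$ have conditional means $E_{kl}$ and $2E_{kl}$, up to errors
\[
O\big(|E_{kk}|+|E_{ll}|+(|E_{kl}|+|\tr E|)/K\big).
\]
If we condition only on $k\in S$, both means are $O(|E_{kk}|+|\tr E|/K)$. The expected numbers of samples containing a given pair and a given tag are $O(D/K)$ and $O(D)$. By \eqref{eq:E}, we conclude that $\|(\E T_m)(E)-\tau_mE\|_-\lessapprox1/K$, where
\[
\tau_m=\frac{a_m^2\pi_mN}D\cdot\frac{m(m-1)}{K(K-1)}\,(c_m+2c_m').\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stab}
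For $G_0=P+E$ as in Lemma~\ref{lem:grad} and $\cE$ as in \eqref{eq:cE}, we have $\|G^\star-G_0\|_+\lessapprox K\sqrt\cE$.
\end{lemma}

\begin{proof}
\emph{Step 1: the optimal logits are bounded.} Let $z_i^\star=\beta G^\star u_i^\star+b^\star\in V$ and $q_i^\star=\softmax(z_i^\star)$. By \eqref{eq:crude}, $\|b^\star\|\lessapprox1$. Since $u^\star_{ik}\le y_{ik}/\rho$, we also have the one-sided bound $b_k^\star=\bar u_k^\star/(2\lambda)\le O(1)$. Next,
\[
\beta u_i^{\star\top}G^\star u_i^\star+\ip{u_i^\star}{b^\star}=\ip{u_i^\star}{\log q_i^\star}\le\frac{m_i}\rho\,\mathrm{Ent}(q_i^\star)\lesssim\log K,
\]
so $u_i^{\star\top}G^\star u_i^\star\lessapprox1$. From $G^\star=Q^\star G^\star$,
\[
G_{kk}^\star=\frac1{\rho D}\sum_{i:\,k\in S_i}(G^\star u_i^\star)_k-\frac1{\rho D}\sum_im_iq_{ik}^\star(G^\star u_i^\star)_k .
\]
By Cauchy--Schwarz, the first term is $\lessapprox\sqrt{G^\star_{kk}}$. For the second, $z_i^\star\in V$ implies $q_{ik}^\star\le e^{z_{ik}^\star}/K$. Using $-xe^x\le1$, we get $-q_{ik}^\star(G^\star u_i^\star)_k\le e^{b_k^\star}/(\beta K)$. So the second term, with its sign, is at most $O(1)$. Hence $G_{kk}^\star\lessapprox1$, and therefore $\|z_i^\star\|_\infty\lessapprox1$.

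\emph{Step 2: from divergences to logits.} Let $z_i^0=\beta G_0u_i^0$, $q_i^0=q(u_i^0)$ and $\xi_{ij}=\log(q_{ij}^\star/q_{ij}^0)$. By Step 1, $|\xi_{ij}|\lessapprox1$. We have $e^\xi-1-\xi\gtrsim\xi^2/(1+|\xi|)$ and $q^0_{ij}\asymp\omega_{ij}$. Since $z_i^\star-z_i^0=P\xi_i$, it follows that
\[
\sum_j\omega_{ij}(z_i^\star-z_i^0)_j^2\lesssim\sum_j\omega_{ij}\xi_{ij}^2\lessapprox\sum_jq_{ij}^0(e^{\xi_{ij}}-1-\xi_{ij})=\KL(q_i^0\|q_i^\star).
\]
Put $\Delta=G^\star-G_0$ and $x_i=u_i^\star-u_i^0$. Then $\beta\Delta u_i^0=(z_i^\star-z_i^0)-\beta G^\star x_i-b^\star$. Moreover, $(G^\star x_i)_j^2\le G_{jj}^\star\,x_i^\top G^\star x_i$ and $\avg\sum_j\omega_{ij}b_j^{\star2}\lesssim\lambda\|b^\star\|^2$. Thus
\begin{equation}\label{eq:weighted}
\avg\sum_j\omega_{ij}(\Delta u_i^0)_j^2\lessapprox\cE .
\end{equation}

\emph{Step 3: from logits to $\Delta$.} Lemma~\ref{lem:grad} implies $Q(U^0)\succeq P/2$. Using $\omega_{ij}\ge1/K$ in \eqref{eq:weighted} therefore gives $\|\Delta\|_F^2\lessapprox K^2\cE$. For $k\in S_i$ we have $u^0_{ik}\asymp1$, so
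\[
\Delta_{kk}^2\lesssim(\Delta u_i^0)_k^2+\sum_{j\ne k}\omega_{ij}\Delta_{kj}^2 .
\]
Sum over $k\in S_i$ and average over $i$. By \eqref{eq:weighted} and Lemma~\ref{lem:basic}, this gives $K^{-1}\sum_k\Delta_{kk}^2\lessapprox\cE+K^{-2}\|\Delta\|_F^2\lessapprox\cE$.
\end{proof}

\section{Rank Collapse}\label{app:collapse}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Here $K^\eps\le D\lesssim K^{2-\eps}$. So $\gamma\lesssim K^{-\eps/3}$, $\chi/\sigma\lesssim K^{-\eps/3}$ and $\zeta\le K^{-\eps/100}$. Put $\delta=K^{-\eps/600}$. For large $K$,
\[
\zeta\le\delta^6,\qquad \beta\chi\le\sigma\delta^6,\qquad \sqrt\gamma\le\delta .
\]

\emph{Step 1: upper bounds.} For $s\in[\delta,1]$, let $F$ be the multiple of $(x-2+s)_+$ with $\int F\,d\mu=1$. Lemma~\ref{lem:semi} applies with $L\asymp s^{-5/2}$. Since $XF(X)\succeq(2-s)F(X)$, it yields a correlation matrix $\Gamma_s$ with
\[
\|\Gamma_s\|\lesssim s^{-5/2},\qquad \ip X{\Gamma_s}\ge(2-O(s))K,\qquad \max_{k\ne l}|(\Gamma_s)_{kl}|\le1/\beta .
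\]
By Lemma~\ref{lem:primal} below,
\begin{equation}\label{eq:upper}
\Phi^\star\le\Phi(\Gamma_s,0)\le\Phi_0-2\alpha\sigma K+O(\beta\sigma s).
\end{equation}

\emph{Step 2: a matching lower bound.} Apply Lemma~\ref{lem:dual} with $B=\frac12(I-\diag\Sigma)$. This choice has $t\lesssim\gamma$ and $\tr B=O(1)$. By \eqref{eq:PSP}, the resulting regular family $U$ satisfies
\begin{equation}\label{eq:lower}
Q(U)=P+\sigma X+O(\chi),\qquad \Phi^\star\ge\Phi_0-\alpha\sigma\ip X{G^\star}+\cD(U)-O(\beta\chi).
\end{equation}
By Theorem~\ref{thm:avg}, $\tr G^\star=(1+O(\delta))K$. Hence $\ip X{G^\star}\le(2+O(\delta))K$. Comparing \eqref{eq:upper} and \eqref{eq:lower} now gives
\[
\ip X{G^\star}\ge(2-O(\delta))K,\qquad \cD(U)\lesssim\beta\sigma\delta,\qquad \Phi(\Gamma_s,0)-\Phi^\star\lesssim\beta\sigma s .
\]
The first of these inequalities proves the second claim of the theorem.

\emph{Step 3: the rank.} Let $\Lambda=(P-Q^\star)/\sigma$ and $\Lambda_0=(2+\zeta)I-X$. Both are positive semidefinite. By Lemma~\ref{lem:nuc} and \eqref{eq:lower}, $\Lambda-\Lambda_0$ is a diagonal matrix plus a matrix $\Upsilon$ with
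\[
\|\Upsilon\|_*\lesssim\frac K\sigma\Big(\beta\sigma\delta+\sqrt{\chi\beta\sigma\delta}+\chi\Big)\lesssim\beta\delta K .
\]
Take $s=\delta^{1/4}$. Then $\|\Gamma_s\|\|\Upsilon\|_*\lesssim\beta\delta^{3/8}K\lesssim sK$ and $\ip{\Lambda_0}{\Gamma_s}\lesssim sK$. By \eqref{eq:slack}, also $\ip\Lambda{\Gamma_s}\lesssim sK$. Lemma~\ref{lem:kernel} with $t=s^{1/4}$ gives
\[
\rank W^\star\le\dim\ker\Lambda\le n_X(2-t)+O(tK)\lesssim tK=K^{1-\eps/9600}.
\]
The theorem follows with $c=10^{-4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extreme}]
Consider a minimizer in any dimension at least $K-1$. By \eqref{eq:kkt}, its features lie in the row space of $W^\star$. By Theorem~\ref{thm:collapse}, this space has dimension at most $K^{1-c\eps}$. After a rotation, the minimizer therefore fits into $\R^d$, with the same objective value and the same $(WW^\top,WH,b)$. Conversely, a point in a lower dimension embeds in a higher one by padding with zeros.
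\end{proof}

\begin{lemma}\label{lem:primal}
If $\Gamma$ is a correlation matrix with $\max_{k\ne l}|\Gamma_{kl}|\le1/\beta$, then
\[
\Phi(\Gamma,0)\le\Phi_0-\alpha\sigma\ip X\Gamma+O\big(\beta^2\chi\|\Gamma\|^2\big).
\]
\end{lemma}

\begin{proof}
Write $\Gamma=I+E$. From $u^\top\Gamma u\ge2u^\top\Gamma v-v^\top\Gamma v$ and \eqref{eq:gibbs}, we get
\[
\varphi_S(\Gamma,0)\le\ell_S(\beta\Gamma v)+\frac\beta2v^\top\Gamma v .
\]
Since $\|\beta Ev\|_\infty\lesssim1$, the softmax has entries of order $\omega_j$ along the segment from $\beta v$ to $\beta\Gamma v$. We also have $\nabla\ell_S(\beta v)=-v$ and $\varphi_S(P,0)=\ell_S(\beta v)+\frac\beta2\|v\|^2$. Taylor's theorem gives
\[
\varphi_S(\Gamma,0)\le\varphi_S(P,0)-\frac\beta2v^\top Ev+O\Big(\beta^2\sum_j\omega_j(Ev)_j^2\Big).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:basic}(iii),
\[
\avg\sum_j\omega_{ij}(Ev_i)_j^2\lesssim\frac1N\sum_{j\ne k}\Omega_{jk}E_{jk}^2\lesssim\chi\|E\|^2 .
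\]
Hence $\Phi(\Gamma,0)\le\Phi_0+\alpha-\alpha\ip{P\Sigma P}E+O(\beta^2\chi\|E\|^2)$. The matrix $E$ has zero diagonal, $\|PEP-E\|_*\lesssim\|E\|$, and $\tr X=0$. So \eqref{eq:PSP} gives $\ip{P\Sigma P}E=\sigma\ip X\Gamma+O(\|E\|)$. The claim follows because $\alpha\lesssim\beta\chi$ and $\|\Gamma\|\ge\max(1,\|E\|)$.
\end{proof}

\section{Bounding the Exact Rank}\label{app:rank}

The first lemma converts a small duality gap into control of $Q^\star$, up to a diagonal matrix. The second removes that diagonal matrix.

\begin{lemma}\label{lem:nuc}
Let $U$ be a regular admissible family with $\cD(U)\le\delta$. Then $Q^\star-Q(U)$ is the sum of a diagonal matrix and a symmetric matrix of nuclear norm $O(K\delta+K\sqrt{\chi\delta})$.
\end{lemma}

\begin{proof}
Write $u_i^\star-u_i=x_i=x_i'+x_i''$, where $x_i'$ keeps the coordinates with $q(u_i^\star)_j\le2q(u_i)_j$. The function $r-1-\log r$ is $\gtrsim(r-1)^2$ on $(0,2]$ and $\gtrsim r-1$ on $[2,\infty)$. Together with Pinsker's inequality, this gives
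\[
\avg\Big[\sum_j\frac{(x'_{ij})^2}{\omega_{ij}}+\|x_i''\|_1+\|x_i\|^2\Big]\lesssim\delta .
\]
With $T=D^{-1}\sum_iu_i(x_i')^\top$, we have
\[
Q^\star-Q(U)=T+T^\top+\frac1D\sum_i\big(u_i(x_i'')^\top+x_i''u_i^\top+x_ix_i^\top\big).
\]
The last sum has nuclear norm $O(N\delta/D)=O(K\delta)$. For $k\ne l$, Cauchy--Schwarz gives
\[
T_{kl}^2\lesssim\frac{\Omega_{kl}}{D^2}\sum_i\omega_{ik}\frac{(x_{il}')^2}{\omega_{il}}.
\]
By Lemma~\ref{lem:basic}(iii), $\sum_{k\ne l}T_{kl}^2\lesssim K\chi\delta$. So the off-diagonal part of $T$ has nuclear norm $O(K\sqrt{\chi\delta})$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\Lambda,\Lambda_0\succeq0$ be $K\times K$ matrices with $\|\Lambda_0\|\le5$. Suppose that $\Lambda=\Lambda_0+\Delta+\Upsilon$ with $\Delta$ diagonal. Suppose also that, for a correlation matrix $\Gamma$ and some $\delta\in(0,1]$,
\[
\ip\Lambda\Gamma\le\delta K,\qquad \ip{\Lambda_0}\Gamma\le\delta K,\qquad \|\Gamma\|\,\|\Upsilon\|_*\le\delta K .
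\]
Then, for every $t>0$,
\[
\dim\ker\Lambda\le\#\{\text{eigenvalues of }\Lambda_0\text{ smaller than }t\}+21K\sqrt\delta/t .
\]
\end{lemma}

\begin{proof}
Since $\Gamma$ has unit diagonal, $\tr\Delta=\ip{\Lambda-\Lambda_0-\Upsilon}\Gamma\le2\delta K$. Let $\Pi$ be the coordinate projection onto $\{k:\Delta_{kk}<0\}$, and let $T=I+\sqrt\delta\,\Pi$. Then $|\ip\Upsilon{T\Gamma T}|\le4\delta K$, and
\[
\ip{\Lambda_0}{T\Gamma T}\le2\ip{\Lambda_0}\Gamma+2\delta\ip{\Lambda_0}{\Pi\Gamma\Pi}\le12\delta K .
\]
Therefore
\[
0\le\ip\Lambda{T\Gamma T}\le16\delta K+\sum_k\Delta_{kk}T_{kk}^2\le18\delta K-2\sqrt\delta\sum_{k:\,\Delta_{kk}<0}|\Delta_{kk}| .
\]
It follows that $\|\Delta\|_*\le20\sqrt\delta K$, and so $\|\Lambda-\Lambda_0\|_*\le21\sqrt\delta K$.

Let $\Pi_0$ be the orthogonal projection onto $\ker\Lambda$, and let $r$ be its rank. By Ky Fan's principle, the sum of the $r$ smallest eigenvalues of $\Lambda_0$ is at most
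\[
\ip{\Pi_0}{\Lambda_0}=\ip{\Pi_0}{\Lambda_0-\Lambda}\le21\sqrt\delta K .
\]
These eigenvalues are nonnegative, so at most $21K\sqrt\delta/t$ of them are at least $t$.
\end{proof}

\end{document}
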